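# Citation Design for AI Overviews: Constant-Factor Hardness with Heterogeneous Creators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Citations in an AI Overview send attention back to content creators and thereby change their effort. Wu, Tang, Liu, Xu and Yao model this effect and find numerically that simple citation rules come close to the optimal long-term profit. We show that no efficient rule can do so in general. Suppose effort $x$ costs creator $i$ the amount $\gamma_i x^\beta$, and the numbers of cost types and citation slots are part of the input. For every fixed rational $\beta>1$ and $\varepsilon>0$, it is NP-hard to obtain a fraction $1-\frac1{2\beta}+\varepsilon$ of the optimal citation profit, whichever equilibrium is played. For quadratic costs this limit is $3/4$, while citing the top results in order guarantees more than $0.43$. The construction also gives an example with two almost identical cost types in which the Uniform-But-Last rule, without lowering any position bias, loses nearly a fraction $\frac1{2\beta}$ of the profit.

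## 1 Introduction

Search engines now place generated answers above their organic results. These AI Overviews draw attention away from the pages on which they depend, and citations return part of it. Because creators respond to the attention attached to each rank, the choice of citations affects future content quality.

Wu et al. [1] formalize this choice as a mechanism design problem. They propose the Uniform-But-Last (UBL) rule for identical creators and the Two-Part-But-Last (TPBL) rule for two cost types. In experiments with ten pages and four slots, these rules obtain at least 60% of the largest gain available from citations. Their work gives no worst-case approximation guarantee and leaves general cost structures open. This raises the following question:

*When creators differ in cost, how close to the optimal long-term profit can an efficiently computable citation mechanism come?*

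We prove that a constant fraction must be lost unless P = NP. The reason is that citations can determine *how many* creators compete for the first rank. In our instances, the best page is better when two creators compete for that rank than when many do. Which case occurs depends on whether the weaker creators earn enough to stay in the lower ranks, and allocating citations so that they do is NP-hard.

Our contributions, all for power costs $\gamma_ix^\beta$, are as follows.

(a) **Hardness.** With unrestricted numbers of types and slots, the optimal citation profit is NP-hard to approximate within $1-\frac1{2\beta}+\varepsilon$. No positive constant can be guaranteed for the gain ratio reported in [1]. Both results extend to the joint design of citations and compensation when the engine's profitability is part of the input.

(b) **Example.** With two almost identical types, UBL and TPBL can lower profit by the same factor.

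(c) **Approximation.** For quadratic costs, a constant ratio is achievable. If P ≠ NP, the best polynomial-time ratio for citation design therefore lies between $0.43$ and $0.75$.

(d) **Technique.** We obtain bounds that hold in every mixed equilibrium with any number of types, without solving for an equilibrium.

## 2 Related Works

**Content Creator Competition.** The closest work is [1], whose model we use. Golrezaei, Hajiaghayi and Shin [2] divide a unit of exposure among ranks for identical contestants. They characterize the optimum and give a fully polynomial-time approximation scheme. Our result rules out any approximation scheme for the heterogeneous citation problem. Other recent work on citation incentives concerns strategic rewriting of sources [3, 4].

**Contest Design.** In all-pay auctions with ties, the number of active players can differ across equilibria [5, 6]. This known phenomenon is the source of our gap. We show how a distant part of the contest can force either outcome in *every* equilibrium. Our utility lower bound resembles the threshold argument of Siegel [7]. Our upper bound is a finite, quantitative counterpart of the approximately assortative behavior of large contests [8].

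**Computational Complexity.** Hardness results are known for equilibria of Tullock contests [10] and for competition among parallel contests [11]. We know of no earlier constant-factor inapproximability result for allocating rewards in a single complete-information rank-order contest. Using a convex objective to force integrality, as our reduction does, is a standard device [12].

## 3 Model

We follow [1], with a fixed rational cost exponent $\beta>1$. Write $\theta=\beta/(\beta-1)$.

**Web page creation.** There are $n$ creators with cost parameters $0<\gamma_1\le\dots\le\gamma_n$. Creator $i$ chooses effort $x_i\in[0,1]$. Pages are ranked by effort, with ties broken uniformly at random. At rank $k$, creator $i$ has utility $x_i(p_k+c_k)-\gamma_ix_i^\beta$, where $p_k$ is the position bias and $c_k$ is the compensation rate. A mixed Nash equilibrium exists when these rewards are positive and strictly decreasing [1, Theorem B.1].

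**Search engine's mechanisms.** The input includes uncited biases $p^C_1>\dots>p^C_n>0$ and slot biases $q_1\ge\dots\ge q_m>0$, with $m\le n$. Slot $j$ cites rank $i$ with probability $r_{ji}$, which gives
$$p_i=p_i^C+\sum_j r_{ji}q_j .$$
Every slot is filled, so $\sum_i r_{ji}=1$. A page occupies at most one slot, so $\sum_j r_{ji}\le1$ (see [1, Appendix I.3]). The vectors $\boldsymbol p$ and $\boldsymbol c\ge0$ must be nonincreasing. We assume $p_1^C+q_1<\gamma_1$, so that citations never make the maximum effort profitable.

**Search engine's objective.** Let $X_{(k)}$ be the $k$-th highest equilibrium effort and $\mu$ the expected average effort. Profit is
$$W(\boldsymbol p,\boldsymbol c)=\alpha\Big[\sum_k p_k\,\mathbb EX_{(k)}+p_0h(\mu)\Big]-\sum_kc_k\,\mathbb EX_{(k)} .$$
Here $\alpha>0$ is the engine's profitability and $p_0\in[0,1]$ is the Overview's position bias. The quality function $h:[0,1]\to[0,1]$ is continuous, increasing and concave. Throughout, we fix any $p_0$ and any such $h$ with $h(0)=0$.

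*Citation design* maximizes $W$ with $\boldsymbol c=0$. *Joint design*, which is Problem (1) of [1], also chooses $\boldsymbol c$. Our results hold under every rule for selecting among equilibria.

## 4 Competition among Asymmetric Creators

### 4.1 Equilibrium Properties

Write $\boldsymbol v=\boldsymbol p+\boldsymbol c$ and $v_{n+1}=0$. In this section, efforts range over $[0,\infty)$. This changes nothing when $v_1<\gamma_1$, and it lets us choose convenient units: dividing all rewards by $D$ divides equilibrium efforts by $D^{1/(\beta-1)}$.

Fix any equilibrium, with independent efforts $X_i$ and utilities $u_i$. Proofs for this subsection are in Appendix A.

**Lemma 4.1.** *Every creator $k$ satisfies*
$$u_k\ \ge\ \underline u_k:=\sum_{l=k}^{n-1}(\gamma_{l+1}-\gamma_l)(v_l/\gamma_n)^\theta .$$

For a bound in the other direction, consider a hypothetical outsider who faces all $n$ creators and wins ties. Her expected reward at effort $x$, and her best utility at cost parameter $\gamma$, are
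$$Q(x)=\mathbb E\,v_{1+\#\{l:X_l>x\}},\qquad U(\gamma)=\max_{x\ge0}\,[xQ(x)-\gamma x^\beta].$$
The maximum exists because $Q$ is bounded and upper semicontinuous.

**Lemma 4.2.** *Let $\gamma\le2$ and $\lambda\in(0,1)$. Let $I$ be a set of creators with cost parameters in $[1,\gamma-\lambda]$, and let $L$ be an integer with $2\beta/\lambda^2\le L<|I|$. Every $x$ attaining $U(\gamma)$ satisfies $U(\gamma)\le2\beta x^\beta$ and*
$$(1-\lambda)x^\beta\le\big(v_{|I|-L}+v_1e^{2\beta/\lambda^2}2^{-L}\big)^\theta .$$

In our reduction, these lemmas bound the relevant utilities from both sides by essentially the same weighted sum of the numbers $v_k^\theta$. The weights are cost differences, which we are free to choose.

### 4.2 An Amplifier

The next game turns a small change in these utilities into a large change in the highest effort.

**Definition 4.3 (amplifier game).** Take small $\lambda,\kappa>0$ and integers $n\ge N\ge\lambda^{-2}$. Put $\xi=2^{-n^2}$ and $\gamma_H=(1+\kappa)/\beta$.

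Creators $1,\dots,N$ are *leaders*, with $\gamma_1=\gamma_2=\gamma_H$ and $\gamma_3=\dots=\gamma_N=\gamma_H+\xi$. The other creators, if any, are *followers*, with $1=\gamma_{N+1}\le\dots\le\gamma_n\le2$. The rewards are nonincreasing and satisfy
$$|v_1-n^2|\le1,\qquad 3-\xi\le v_k\le4\ \ (2\le k\le N),\qquad \tfrac1n\le v_k\le\tfrac32\ \ (k>N).$$

Let $x_{\max}=(v_1/\gamma_H)^{1/(\beta-1)}$. The effort $x^*=(3/(1+\kappa))^{1/(\beta-1)}$ maximizes $3x-\gamma_Hx^\beta$. If the strongest follower obtained reward $3$ at this effort, her utility would be
$$T=3x^*-(x^*)^\beta=\kappa(x^*)^\beta .$$

**Proposition 4.4.** *There is a constant $C_0=C_0(\beta)$ such that the following hold as $\lambda,\kappa\to0$, uniformly over amplifier games and their equilibria.*

1. *Always, $\mathbb EX_{(1)}\ge\big(1-\frac1\beta-o(1)\big)x_{\max}$.*
2. *Suppose $v_2\le3$, and either $n=N$ or $\underline u_{N+1}\ge T$. Then $\mathbb EX_{(1)}\ge\big(1-\frac1{2\beta-1}-o(1)\big)x_{\max}$.*
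3. *Suppose either that $U(1+\lambda)\le T-C_0\lambda$, or that $n=N$ and $v_{N-1}-v_N\ge\lambda$. Then $\mathbb EX_{(1)}\le\big(1-\frac1\beta+o(1)\big)x_{\max}$.*

The proof is in Appendix B, and its idea is as follows. When followers earn enough, they never challenge the leaders. Ranks $2,\dots,N$ are then almost interchangeable, and only creators 1 and 2 pursue the first rank. When followers earn too little, being the last leader becomes risky. This risk outweighs the cost advantage $\xi$, and all leaders compete. The ratio between the two outcomes is
$$\frac{1-1/\beta}{1-1/(2\beta-1)}=1-\frac1{2\beta}.$$

## 5 Profit-Maximizing Mechanisms

### 5.1 Hardness of Approximation

Proofs for this section are in Appendix C.

**Theorem 5.1.** *Fix a rational $\beta>1$ and $\varepsilon>0$, and let the numbers of cost types and slots be part of the input. Unless P = NP, no polynomial-time algorithm for citation design always outputs a mechanism earning a fraction $1-\frac1{2\beta}+\varepsilon$ of the optimal profit. The same holds for joint design when $\alpha$ is part of the input.*

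We reduce from a numerical matching problem. Two lists of numbers become slot biases, and a third becomes gaps between uncited biases. Monotonicity of $\boldsymbol p$ then restricts which slots adjacent blocks of ranks can receive. We choose the followers' costs so that their utility reaches $T$ only if the citations encode a matching.

The experiments of [1] use a different measure. Let $W^*(\boldsymbol p)$ be the profit at $\boldsymbol p$, optimized over compensation in the joint problem, and let $\mathrm{OPT}$ be the optimal profit. The *gain ratio* is
$$\rho=\frac{W^*(\boldsymbol p)-W^*(\boldsymbol p^C)}{\mathrm{OPT}-W^*(\boldsymbol p^C)} .$$

**Corollary 5.2.** *In either setting of Theorem 5.1, unless P = NP, no polynomial-time algorithm guarantees $\rho\ge\varepsilon$ on all instances with a positive denominator.*

### 5.2 Simple Mechanisms

Let $\boldsymbol p^B$ be the biases under an Overview without citations. UBL adds a common amount to the first $n-1$ entries of $\boldsymbol p^B$. With $n_H$ low-cost creators, TPBL adds one amount to ranks $1,\dots,n_H-1$ and a weakly smaller amount to ranks $n_H,\dots,n-1$. Propositions 4.3 and 5.5 of [1] state that these rules raise profit for identical creators and for separated equilibria, respectively. Neither statement extends to all two-type games.

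**Proposition 5.3.** *For every $\varepsilon>0$ there is a two-type instance with $\gamma_n/\gamma_1\le1+\varepsilon$ in which UBL increases total position bias by at most a fraction $\varepsilon$, and*
$$W(\boldsymbol p^{\rm UBL},0)\le\Big(1-\frac1{2\beta}+\varepsilon\Big)W(\boldsymbol p^B,0).$$
*Such an instance also exists for TPBL with any fixed finite ratio between its two increments. For sufficiently small $\alpha$, the inequality persists when compensation is optimized on both sides.*

For quadratic costs, the constant in Theorem 5.1 cannot be lowered to zero. Call a mechanism *top-first* if slot $j$ cites rank $j$ for every $j$.

**Proposition 5.4.** *Let $\beta=2$ and $\boldsymbol c=0$. Every equilibrium under top-first earns at least $(1-e^{-2})/2>0.43$ times the profit of any equilibrium under any citation mechanism.*

## 6 Conclusion and Discussion

The near-optimality observed in [1] cannot be turned into a general polynomial-time guarantee unless P = NP. With quadratic costs, almost a quarter of the optimal citation profit can be out of reach, even when the engine knows every cost.

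This is a worst-case statement and does not conflict with those experiments. Our hard instances have many slots, a dominant first position and finely tuned costs. For joint design they also have a small $\alpha$. We leave open the approximability of joint design at fixed $\alpha$, the case of a fixed number of slots, and the exact threshold between $0.43$ and $3/4$.

## A Omitted Proofs in Section 4.1

Let $F_i$ be the CDF of $X_i$, let $\overline x_i$ be the top of its support, and let $R_i$ be creator $i$'s rank. Put $d_k=v_k-v_{k+1}$ and
$$Q_i(x)=\mathbb E\,v_{1+\#\{l\ne i:X_l>x\}},\qquad J_{ij}(x)=\mathbb E\,d_{1+\#\{l\ne i,j:X_l>x\}} .$$
Conditioning on one opponent, as in [9, 1], gives
$$Q_i(x)-Q_j(x)=(F_j(x)-F_i(x))J_{ij}(x).\tag{1}$$

The next lemma allows atoms and tied rewards. Parts (c) and (d) adapt arguments from [1, Appendix F.1].

**Lemma A.1.** *Every equilibrium has the following properties.*

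*(a) We have $u_i>0$ and $xQ_i(x)-\gamma_ix^\beta\le u_i$, with equality on $\operatorname{supp}F_i$. Almost surely, $Q_i(X_i)=\mathbb E[v_{R_i}\mid X_i]$. If $F_i(x')<F_i(x)$ for all $x'<x$, then $Q_i(x-)=Q_i(x)$.*

*(b) On $\operatorname{supp}F_i$, we have $\gamma_ix^{\beta-1}\le Q_i(x)\le\beta\gamma_ix^{\beta-1}$, and hence $u_i\le(\beta-1)\gamma_ix^\beta$.*

*(c) For all $i,j$, we have $u_i\ge u_j+(\gamma_j-\gamma_i)\overline x_j^{\,\beta}$.*

*(d) If $\gamma_i<\gamma_j$, then $F_i\le F_j$.*

*(e) Let $y\ge0$, and let $I$ be a set containing some $l$ with $F_l(y)<1$. There are $i\in I$ and $z\ge y$ such that*
$$u_i\le z\omega_i-\gamma_iz^\beta,\qquad\text{where }\ \omega_i=\mathbb E\,v_{1+\#\{l\in I\setminus\{i\}:X_l>y\}} .$$
*In particular, $\gamma_iy^{\beta-1}\le\omega_i$.*

**Proof.** (a) Since $v_n>0$, a small effort gives positive utility. Any effort above $x$ earns expected reward at least $Q_i(x)$, which gives the inequality in the limit.

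Almost surely, $X_i$ is positive and earns $u_i$. Since $\mathbb E[v_{R_i}\mid X_i]\le Q_i(X_i)$, these two rewards agree almost surely. A creator comes last in a tie with probability at least $1/n$, so also $Q_i(X_i-)=Q_i(X_i)$ almost surely. Upper semicontinuity extends the utility equality to the whole support.

In the last claim, $x$ is either an atom, which is already covered, or a limit of support points from the left. In the second case, take limits in the utility equality.

(b) The first inequality follows from $u_i>0$. The second follows by deviating slightly upward, since $Q_i$ is nondecreasing.

(c) By (1), $Q_i(\overline x_j)\ge Q_j(\overline x_j)$. Apply (a) to both creators at $\overline x_j$.

(d) It suffices to consider $y\in\operatorname{supp}F_i$ with $y<\overline x_j$. By (c) and (a),
$$(\gamma_j-\gamma_i)y^\beta<u_i-u_j\le y(Q_i(y)-Q_j(y))+(\gamma_j-\gamma_i)y^\beta .$$
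Now (1) gives $F_j(y)>F_i(y)$.

(e) Let $\nu$ be the sum of the laws of $X_l$ over $l\in I$. For $\tau>0$, the set of $z>y$ with $\nu((y,z))\le\tau$ has positive $\nu$-measure. By the proof of (a), some $i\in I$ and some such $z$ satisfy $u_i=zQ_i(z-)-\gamma_iz^\beta$. Moreover, $Q_i(z-)\le\omega_i+v_1\tau$. Supports are bounded, so we may let $\tau\to0$ along a subsequence on which $i$ is fixed and $z$ converges. ∎

**Proof of Lemma 4.1.** We use backward induction on $k$. Put $t=(v_k/\gamma_n)^{1/(\beta-1)}$, so that $\underline u_k-\underline u_j\le(\gamma_j-\gamma_k)t^\beta$ for $j\ge k$.

If $\overline x_j\le t$ for all $j>k$, then $Q_k(t)\ge v_k$. Hence $u_k\ge(\gamma_n-\gamma_k)t^\beta\ge\underline u_k$. Otherwise some $j>k$ has $\overline x_j>t$, and Lemma A.1(c) gives $u_k\ge\underline u_j+(\gamma_j-\gamma_k)t^\beta\ge\underline u_k$. ∎

**Proof of Lemma 4.2.** We may assume $x>0$. An upward deviation gives $Q(x)\le\beta\gamma x^{\beta-1}\le2\beta x^{\beta-1}$, which proves the first claim.

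Put $y=(1-\lambda)^{1/\beta}x$. For $i\in I$ and $t\in\operatorname{supp}F_i$, the inequality $Q\le Q_i$ and the optimality of $x$ give
$$tQ_i(t)-\gamma_it^\beta\ge xQ(x)-\gamma_ix^\beta\ge tQ(t)-\gamma t^\beta+(\gamma-\gamma_i)x^\beta .$$
For $t\le y$, it follows that $Q_i(t)-Q(t)\ge\lambda^2x^{\beta-1}$.

On the other hand, $Q(X_i)\ge\mathbb E[v_{R_i+1}\mid X_i]$, so $Q_i(X_i)-Q(X_i)\le\mathbb E[d_{R_i}\mid X_i]$. The creators with effort at most $y$ occupy the last ranks, so their gaps telescope:
$$\lambda^2x^{\beta-1}\sum_{i\in I}F_i(y)\le\mathbb E\sum_{i:X_i\le y}d_{R_i}=Q(y)\le2\beta x^{\beta-1}.$$
Thus $\sum_{i\in I}F_i(y)\le2\beta/\lambda^2<|I|$.

By Lemma A.1(e), some $i\in I$ has $y^{\beta-1}\le\mathbb E\,v_{|I|-B}$, where $B$ counts the members of $I\setminus\{i\}$ with effort at most $y$. Independence gives $\mathbb E\,2^B\le e^{2\beta/\lambda^2}$. By Markov's inequality,
$$y^{\beta-1}\le v_{|I|-L}+v_1e^{2\beta/\lambda^2}2^{-L}.$$
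Raising both sides to the power $\theta$ completes the proof. ∎

## B Proof of Proposition 4.4

Constants in $O(\cdot)$ depend only on $\beta$, and (a)–(e) refer to Lemma A.1. Let $G=\prod_lF_l$, so that $\mathbb EX_{(1)}=\int_0^{x_{\max}}(1-G)$. Note that $x_{\max}\to\infty$.

**Part 1.** Apply (c), and apply (e) with $I=\{1,2\}$ and $y=0$. This gives
$$u_1=u_2\le\max_x\,(xv_2-\gamma_Hx^\beta)=O(1).\tag2$$
For $i\in\{1,2\}$ and $x\ge1$, part (a) then gives
$$\prod_{l\ne i}F_l(x)\le Q_i(x)/v_1\le(x/x_{\max})^{\beta-1}+o(1).\tag3$$
This bounds $G$, and integration proves the claim.

**Part 2.** Put $u^*=3x^*-\gamma_H(x^*)^\beta$. By (2), $u_1\le u^*$. For a follower $k$, Lemma 4.1 and the bound $(3/2)^\theta\le(x^*)^\beta$ give
$$u_k\ge\underline u_{N+1}-(\gamma_k-1)(x^*)^\beta\ge u^*-(\gamma_k-\gamma_H)(x^*)^\beta .$$
By (c), $\overline x_k\le x^*$.

Every leader $j\ge3$ therefore has $Q_j(x^*)\ge3-\xi$, so $u_j\ge u^*-\xi\big(x^*+(x^*)^\beta\big)$. Since $u_1\ge u_j+\xi\overline x_j^{\,\beta}$, we obtain $\overline x_j=O(1)$.

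Above a constant effort, only creators 1 and 2 remain. There, (3) gives $G(x)=F_1(x)F_2(x)\le(x/x_{\max})^{2\beta-2}+o(1)$. Integration proves the claim.

**Part 3.** Write $\mathrm{negl}$ for a quantity bounded by $\xi n^{O(n)}$, and call such a quantity negligible. Recall that $\lambda\ge1/n$.

By (b), all support points lie between $n^{-O(1)}$ and $n^{O(1)}$. By (c), the leaders' utilities differ by at most $\xi x_{\max}^\beta$. Hence (a) and (1) give, for distinct leaders $i,j$,
$$(F_j(y)-F_i(y))J_{ij}(y)\le\mathrm{negl}\qquad\text{for }y\in\operatorname{supp}F_j.\tag4$$

Put $\delta=n^{-4}$, and let $y_1$ be the first point at which every leader's CDF is at least $\delta$. Steps 1–4 prove that
$$F_j(x)<1-\lambda\quad\text{for every leader }j\text{ and every }x<y_1.\tag5$$
Suppose (5) fails. Fix a leader $i$ with $F_i(x)<\delta$ for all $x<y_1$.

**Step 1: The expected reward gap is negligible at two quantiles.**

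For $\tau\in\{2\delta,1-\lambda\}$, let $y=y(\tau)$ be the first point at which some leader $j$ has $F_j(y)\ge\tau$. Then $y<y_1$ and $j\ne i$. Every leader plays at least $y$ with probability at least $\lambda$. By (a), $Q_j(y-)=Q_j(y)$.

Among the creators other than $i$ and $j$, let $A$ count those above $y$, and let $A'$ count those at or above $y$. The event $X_i>y$ has positive probability and is independent of these counts. So $Q_j(y-)=Q_j(y)$ forces $v_{2+A}=v_{2+A'}$ almost surely. Since $F_j(y)-F_i(y)\ge\delta$, inequality (4) gives
$$\mathbb E\,d_{1+A'}\le\mathbb E[v_{1+A}-v_{2+A'}]=J_{ij}(y)\le\mathrm{negl}.\tag6$$

If $n=N$ and $d_{N-1}\ge\lambda$, the left side is at least $\lambda^{N+1}$, which is a contradiction. In Steps 2–4 we may therefore assume $U(1+\lambda)\le T-C_0\lambda$.

**Step 2: Followers almost never exceed $x_0:=2^{1/(\beta-1)}$.**

Take $\tau=2\delta$ and a follower $k$. Consider the event that $k$ and all leaders other than $i,j$ play at least $y$, while all other followers play at most $y$. By (d), its probability is at least $\lambda^N\delta^n\Pr[X_k\ge y]$.

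On this event $A\le N-1\le A'$, so $v_{1+A}-v_{2+A'}\ge d_N\ge1$. By (6), $\Pr[X_k\ge y]$ is negligible.

At any support point $x<y$ of $k$, part (b) gives
$$x^{\beta-1}\le Q_k(x)\le v_{N+1}+2N\delta v_1\le2.$$
So some follower exceeds $x_0$ only with negligible probability. Consequently,
$$Q_l(x)\ge v_N-\mathrm{negl}\quad\text{for every leader }l\text{ and every }x\ge x_0.\tag7$$

**Step 3: At the upper quantile, the expected reward is essentially $v_N$.**

From now on take $\tau=1-\lambda$, with its point $y$ and its leader $j$. For $0\le t\le N-2$, we claim that
$$\Pr[A'\le t]\le(2/\lambda)^N\Pr[A'=t].$$
To see this, take a possible set of at most $t$ creators counted by $A'$, and enlarge it to size $t$ by adding leaders. The enlarged set has at least $\lambda^N$ times the probability of the original. Each enlarged set arises from at most $2^N$ originals, which proves the claim.

Combining the claim with (6), we obtain
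$$Q_j(y)=Q_j(y-)\le\mathbb E\,v_{1+A'}\le v_N+\sum_{t=0}^{N-2}d_{t+1}\Pr[A'\le t]\le v_N+\mathrm{negl}.\tag8$$

**Step 4: The outsider earns nearly $T$.**

By (7), deviating to $x^*$ gives $u_j\ge(\beta-1)\gamma_H(x^*)^\beta-\mathrm{negl}$. Part (b) then gives $y^\beta\ge(x^*)^\beta-\mathrm{negl}$. In particular, $y'=(1-\lambda)y$ exceeds $x_0$.

Creator $j$ does not gain by moving from $y$ to $y'$. By (7), (8) and convexity of the cost,
$$v_N\ge\beta\gamma_H(y')^{\beta-1}-\mathrm{negl}\ge(1+\kappa-O(\lambda))\,y^{\beta-1}.$$
This also shows that $y=O(1)$. Finally, $Q(y)\ge F_j(y)Q_j(y)\ge(1-\lambda)(v_N-\mathrm{negl})$. Therefore
$$U(1+\lambda)\ge yQ(y)-(1+\lambda)y^\beta\ge\kappa y^\beta-O(\lambda)\ge T-O(\lambda).$$
For a large enough $C_0$ this is a contradiction, which proves (5).

**Step 5: The distribution of the highest effort.**

Suppose a leader $j$ has $F_j(x)\ge1-\lambda$. Let $y$ be her largest support point not exceeding $x$. By (5), $y\ge y_1$. By (d), all creators have $F_l(y)\ge\delta$, so $J_{lj}(y)\ge d_1\delta^n$ for $l\neq j$. Inequality (4) now gives $F_l(x)\ge1-2\lambda$ for every leader $l$, and (d) extends this to the followers.

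Now take any $x\le x_{\max}$ with $G(x)<1$. By (e), some creator $i$ has
$$\gamma_Hx^{\beta-1}\le Q_i(x)\le4+v_1\prod_{l\ne i}F_l(x),$$
so this product is at least $(x/x_{\max})^{\beta-1}-o(1)$.

If some leader has CDF at least $1-\lambda$ at $x$, then $F_i(x)\ge1-2\lambda$. Otherwise the product is at most $(1-\lambda)^{N-1}=o(1)$. In both cases,
$$G(x)\ge(x/x_{\max})^{\beta-1}-o(1).$$
The same bound is trivial when $G(x)=1$. Integration completes the proof. ∎

## C Omitted Proofs in Section 5

### C.1 The Matching Problem

In *Numerical Matching with Target Sums*, we are given positive integers $a_i,b_i,t_i$ for $i=1,\dots,K/2$. The question is whether the $a_i$ and the $t_i$ can be reordered so that $a_i+b_i=t_i$ for every $i$. The problem is strongly NP-complete [13, problem SP17], so we take the numbers in unary.

We may assume $\sum a_i+\sum b_i=\sum t_i$. Adding a common number to every $b_i$ and $t_i$ also ensures $\min t_i>\max a_i$.

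Let $\zeta\in\mathbb Z^K$ list all the $a_i$ and $t_i$. Let $\mathcal Z$ be the set of images of $\zeta$ under doubly substochastic matrices. Define
$$\Psi(z)=\|z\|_2^2+\sum_iz_{2i},\qquad\Psi^*=\|\zeta\|_2^2+\sum_it_i .$$

**Lemma C.1.** *Suppose $z\in\mathcal Z$ satisfies $\Psi(z)>\Psi^*-\frac14$, and $z_{2i}-z_{2i-1}\le b_i+\frac14$ for all $i$. Then a matching exists.*

**Proof.** A doubly substochastic matrix is a convex combination of partial permutation matrices. Hence $z=\mathbb EZ$, where $Z$ is a random permutation of $\zeta$ with some entries possibly replaced by zero. Then
$$\Psi^*-\Psi(z)=\mathbb E\Big[\big(\|\zeta\|_2^2-\|Z\|_2^2\big)+\sum_i(t_i-Z_{2i})+\|Z-z\|_2^2\Big].$$
Choose an outcome in which the bracket is below $\frac14$. Its first two terms are nonnegative integers, so they vanish. Thus $Z$ has the $t_i$ in its even positions and the $a_i$ in its odd positions.

Since $\|Z-z\|_2<\frac12$, we have $Z_{2i}-Z_{2i-1}<b_i+\frac14+\frac{\sqrt2}2<b_i+1$. By integrality, $Z_{2i}-Z_{2i-1}\le b_i$. The two sides have equal sums over $i$, so equality holds for every $i$. ∎

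### C.2 The Reduction

Let $S$ be the larger of $K+\sum_i(a_i+b_i+t_i)$ and a sufficiently large integer constant depending on $\beta,\varepsilon,h$. Set
$$\eta=S^{-5},\quad\sigma=S^{-14},\quad\lambda=\sigma^2,\quad N=\sigma^{-5},\quad M=\sigma^{-7},\quad M'=\sigma^{-9},$$
and $n=N+KM+M'$.

Define offsets by $f_K=0$, $f_{2i-1}=f_{2i}+b_i$, and $f_{2i}=f_{2i+1}$ for $i<K/2$. Let $\chi_l$ be $1$ for even $l$ and $0$ for odd $l$. Put
$$w_l=1+\tfrac{\theta-1}2\,\eta\,(\chi_l-2f_l)\in[\tfrac12,\tfrac32],\qquad\Phi(z)=\sum_{l=1}^Kw_l\big(1+\eta(f_l+z_l)\big)^\theta .$$
The weights cancel the terms $f_lz_l$ in the second-order Taylor expansion. Each summand leaves an error $O(\eta^3S^3)$, so for $z\in\mathcal Z$,
$$\Phi(z)=\Phi(0)+\theta\eta\sum_lz_l+\tbinom\theta2\eta^2\Psi(z)+O(S^{-11}).\tag9$$

Define the threshold
$$\Phi^\circ=\Phi(0)+\theta\eta\sum_l\zeta_l+\tbinom\theta2\eta^2\big(\Psi^*-\tfrac18\big)=O(S).$$
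Compute a rational $\kappa$ within $\lambda$ of $3^{-\theta}\sigma\Phi^\circ$. Then $0<\kappa=O(\sigma S)$, and
$$T=\sigma\Phi^\circ+O(\lambda S^2).\tag{10}$$

Take $\gamma_H$ and $\xi$ from Definition 4.3, and let $\Gamma_l=1+\sigma\sum_{s<l}w_s$. The instance is as follows.

| Indices of creators and ranks, in order | Cost parameter | Base bias |
|---|---|---|
| $1$ | $\gamma_H$ | $n^2$ |
| $2$ | $\gamma_H$ | $3$ |
| $3,\dots,N$ | $\gamma_H+\xi$ | $3$ |
| Block $l=1,\dots,K$, each of size $M$ | $\Gamma_l$ | $1+\eta f_l$ |
| Tail, of size $M'$ | $\Gamma_{K+1}$ | $\lambda$ |

Let $p_i^C$ be the base bias minus $i\xi/n$, so that $\boldsymbol p^C$ is strictly decreasing. For each $s\le K$, create $M$ slots of bias $\eta\zeta_s$. The construction takes polynomial time. We rescale the biases into $(0,1)$ in Appendix C.3.

Every citation mechanism, combined with any compensation satisfying $c_1\le\lambda$, gives an amplifier game. So does adding no citations at all.

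In either case, let $\eta z_l$ be the average bias that citations add in block $l$. Averaging $(r_{ji})$ over slot classes and blocks gives a doubly substochastic matrix, so $z\in\mathcal Z$. Monotonicity of $\boldsymbol p$ gives
$$z_{2i}-z_{2i-1}\le b_i+\xi/\eta\le b_i+\tfrac14.\tag{11}$$

**Lemma C.2.** *(i) If a matching exists, some citation mechanism with $\boldsymbol c=0$ has strictly decreasing rewards, $v_2\le3$ and $\underline u_{N+1}\ge T$.*

*(ii) If $\Psi(z)\le\Psi^*-\frac14$ and $c_1\le\lambda$, then every equilibrium has $U(1+\lambda)\le T-C_0\lambda$.*

**Proof.** (i) Reorder the numbers so that $a_i+b_i=t_i$. Give the slots for $a_i$ to block $2i-1$ and the slots for $t_i$ to block $2i$, one per page. Then $f_{2i-1}+z_{2i-1}=f_{2i}+z_{2i}$, and $f_{2i}+z_{2i}>f_{2i+1}+z_{2i+1}$. So $\boldsymbol p$ is strictly decreasing, and $\Psi(z)=\Psi^*$.

Follower costs increase only at the ends of blocks, and $\gamma_n=1+O(\sigma S)$. Note also that $\sigma\eta^2=\lambda S^4$. By (9) and (10),
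$$\underline u_{N+1}\ge\sigma\Phi(z)-O(\lambda S^2)\ge T+\tfrac18\tbinom\theta2\lambda S^4-O(\lambda S^3)\ge T .$$

(ii) Let $x_l$ attain $U(\Gamma_l+\lambda)$. We apply Lemma 4.2 with $L=N$. Its exponential error term is at most $\lambda$.

For $l\le K$, let $I$ consist of blocks $1,\dots,l$. Rank $|I|-N$ is the $(M-2N)$-th rank of block $l$. Its reward is at most the average over the first $M-2N$ ranks of that block, which is at most
$$1+\eta f_l+\frac{M}{M-2N}\,\eta z_l+\lambda=1+\eta(f_l+z_l)+O(\lambda).$$
Hence $x_l^\beta\le(1+\eta(f_l+z_l))^\theta+O(\lambda)$.

For $l=K+1$, let $I$ consist of all followers. The slots have total bias at most $M$, so averaging in the tail gives $v_{n-2N}\le2\lambda+M/(M'-2N)=O(\lambda)$. Hence $U(\Gamma_{K+1}+\lambda)=O(\lambda)$.

Using effort $x_l$ at the next cost level shows that $U(\Gamma_l+\lambda)-U(\Gamma_{l+1}+\lambda)\le\sigma w_lx_l^\beta$. Sum over $l$, and use (9), (10) and $\sum z_l\le\sum\zeta_l$. This gives
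$$U(1+\lambda)\le\sigma\Phi(z)+O(\lambda)\le T-\tfrac18\tbinom\theta2\lambda S^4+O(\lambda S^3)\le T-C_0\lambda .\qquad∎$$

### C.3 Proofs of Theorem 5.1 and Corollary 5.2

**Step 1: The first rank determines profit.**

Divide all page and slot biases by $D=2\beta n^2$. They now lie in $(0,1)$ and satisfy $p_1^C+q_1<\gamma_1$. The condition on compensation becomes $c_1\le\lambda/D$.

Under this condition, as $S\to\infty$, the rescaled quantities satisfy
$$p_1x_{\max}\to\Lambda:=2^{-\theta}/\beta,\qquad\sum_{k\ge2}p_k=O(1/n).$$
Lemma A.1(a) and (b) give $\gamma_H\sum_i\mathbb EX_i^{\beta-1}\le\sum_kv_k=O(1)$. Since efforts lie in $[0,1]$, it follows that $\mu\to0$ and $h(\mu)\to0$. Revenue is therefore $\alpha\big(p_1\mathbb EX_{(1)}+o(1)\big)$.

**Step 2: Larger compensation is unprofitable.**

This step is needed only for joint design. Under any mechanism, efforts below
$$\underline x=\big(p_n^C/(\beta\gamma_n)\big)^{1/(\beta-1)}=n^{-O(1)}$$
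are strictly dominated by $\underline x$. Payments are thus at least $c_1\underline x$, while revenue is at most $2\alpha$. Choose an inverse-polynomial rational $\alpha\le\lambda\underline x/(2D)$. Then any compensation with $c_1>\lambda/D$ gives negative profit.

**Step 3: The gap.**

Combine Steps 1 and 2 with Lemma C.2 and Proposition 4.4. Under every equilibrium selection,
$$\text{a matching exists}\ \Longrightarrow\ \mathrm{OPT}\ge\alpha\Lambda\Big(1-\frac1{2\beta-1}-o(1)\Big),\tag{12}$$
$$\Psi(z)\le\Psi^*-\tfrac14\ \Longrightarrow\ W(\boldsymbol p,\boldsymbol c)\le\alpha\Lambda\Big(1-\frac1\beta+o(1)\Big).\tag{13}$$

Suppose an algorithm achieves the ratio in Theorem 5.1. Run it, compute $z$ from its output, and accept exactly when $\Psi(z)>\Psi^*-\frac14$. This test needs no equilibrium computation.

If a matching exists, (12) and (13) force acceptance for large $S$. If the test accepts, (11) and Lemma C.1 give a matching. This proves Theorem 5.1.

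For Corollary 5.2, the baseline $\boldsymbol p^C$ has $z=0$. By (13) and Part 1 of Proposition 4.4,
$$W^*(\boldsymbol p^C)=\alpha\Lambda\big(1-\tfrac1\beta+o(1)\big).$$
If a matching exists, the denominator of $\rho$ is therefore at least a positive constant times $\alpha$. By (13), every output that fails the test has $\rho\le o(1)$. So the same test decides the matching problem. ∎

### C.4 Proof of Proposition 5.3

Take an amplifier game with no followers and $\lambda=\kappa=n^{-1/2}$. Let $\boldsymbol p^B$ be $(n^2,3,\dots,3)$, with $i\xi/n$ subtracted from entry $i$. Part 2 of Proposition 4.4 applies to these biases.

Use one slot, and let a citation raise a page's bias by $(n-1)/2$. UBL cites each of the first $n-1$ ranks with equal probability, so it adds $\frac12$ to each. Total bias grows by a fraction $O(1/n)$. Now $v_{n-1}-v_n\ge\lambda$, so Part 3 applies.

For TPBL with a fixed ratio, choose the citation gain so that the larger increment is $\frac12$. The smaller increment exceeds $\lambda$ for large $n$, so Part 3 applies again.

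Rescaling as in Step 1 of Appendix C.3 and letting $n\to\infty$ gives the profit ratio. Finally, take $\alpha$ as in Step 2. Any compensation with nonnegative profit then preserves the hypotheses of Part 3, because nonincreasing compensation cannot shrink a reward gap. ∎

### C.5 Proof of Proposition 5.4

Consider any citation mechanism. Lemma A.1 gives $\gamma_iX_i\le\mathbb E[p_{R_i}\mid X_i]$. Jensen's inequality and the rearrangement inequality then give
$$n\mu\le\sum_k\frac{p_k}{\gamma_k},\qquad\sum_kp_k\,\mathbb EX_{(k)}\le\sum_k\frac{p_k^2}{\gamma_k}.\tag{14}$$

The top-first vector $\boldsymbol p^*$ maximizes every prefix sum of $\boldsymbol p$. The weights $1/\gamma_k$ and $(p_k+p_k^*)/\gamma_k$ are nonincreasing, so summation by parts shows that $\boldsymbol p^*$ maximizes both right sides of (14).

Put $\tau=(1-e^{-2})/2$. Concavity gives $h(\tau s)\ge\tau h(s)$. It therefore suffices to prove $\mathbb EX_{(k)}\ge\tau p_k^*/\gamma_k$ under top-first. We use a deviation argument of the kind familiar from auctions [14].

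Put $Y=\gamma_kX_{(k)}/p_k^*$ and $t=\sqrt{\gamma_ku_k}/p_k^*$. By Lemma A.1(b) and (c), creators $1,\dots,k$ all play at least $\sqrt{u_k/\gamma_k}$. Hence $Y\ge t$, which settles the case $t\ge1$.

Also $Q_k(x)\ge p_k^*\Pr[X_{(k)}\le x]$, so Lemma A.1(a) gives $\Pr[Y\le y]\le y+t^2/y$. For $t<1$,
$$\mathbb EY\ge t+\int_t^1\Big(1-y-\frac{t^2}y\Big)dy=\frac12+\frac{t^2}2+t^2\ln t .$$
The right side is minimized at $t=1/e$, where it equals $\tau$. ∎
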